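# How Fast Can a Discretized Pursuit Automaton Settle? Sharp Tail Bounds and a Threshold at One Standard Error of Pessimism

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Jiao, Oommen and Granmo estimate the mean convergence time of the Discretized Pursuit Automaton (DPA) by treating the first visit to a boundary as final. The updating rule, however, lets the automaton leave again. We study the time $T$ of the last change of the action probabilities, and determine how far bounds on $T$ can be improved by changing the step size or the estimator. We assume reward-inaction updates with no halting rule, random tie-breaking, a fixed resolution $N\ge2$, and distinct reward probabilities in $(0,1)$. If the estimate is the sample mean plus $z$ standard errors, the worst-case tail of $T$ over any box of Environments is $t^{-\psi(z)+o(1)}$, where $\psi(z)$ is an Ornstein–Uhlenbeck eigenvalue. The mean of $T$ is finite in every Environment exactly when $z<-1$, and its average over a box is finite exactly when $z<0$. Maximum likelihood and optimistic Bayesian estimates fail both tests. For the whole class of consistent monotone count-based estimators we prove an integral test: a tail $O(\exp(-ct/\ln^a t))$ is attainable in every Environment exactly when $a>2$.**

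Keywords: *Learning automaton, Pursuit algorithms, DPA, Finite-time analysis, Lower bounds*

## I. Introduction

A Learning Automaton (LA) repeatedly chooses an action, receives a random reward or penalty from an Environment, and revises its action probabilities.

**Pursuit Algorithms:** These schemes, due to Thathachar and Sastry [3], estimate each reward probability and move probability towards the action with the largest estimate. The DPA of Oommen and Lanctot [2] uses steps of a fixed size and Maximum Likelihood (ML) estimates.

**Other estimates:** The Bayesian pursuit schemes [4] use an upper posterior quantile instead, and this optimism has been reported to speed up learning.

A designer thus chooses both a step size and an estimator. The finite-time analysis in [1] optimizes the step size. We show that the decay exponent of the settling time does not depend on the step size, and we determine what the estimator can achieve.

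## II. Proof Methodologies and Earlier Work

### A. Prior Analyses of Pursuit Algorithms

Rajaraman and Sastry [5] gave finite-time bounds for pursuit schemes. Martin and Tilak [6] identified a gap in the traditional convergence argument. A submartingale approach to the DPA was proposed in [7] and made quantitative in [1]. These works seek guarantees of convergence. We know of no published lower bound on the settling time of a pursuit automaton that holds for all estimators.

### B. Related Boundary-Crossing Results

Li, Fan and Hong [8] analyze greedy selection through the passage of a running mean below a level. They record the classical fact that this passage time has infinite mean when the level equals the true mean. Zhou, Li and Wang [9] prove absorption of a greedy rule using the observation that its switching levels never increase. Our Lemma 2 is an approximate version of that observation for pursuit automata.

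The critical role of one standard deviation for square-root boundaries goes back to Blackwell and Freedman [10] and to Chow, Robbins and Teicher [11], whose second-moment argument we borrow. The exponent $\psi$ comes from [12]–[14].

### C. Goal and Contributions of this Paper

For the model of Section III, we obtain two results.

- **Theorem 1** gives the exact worst-case and averaged tail exponents for estimates shifted by $z$ standard errors. It also decides when the mean is finite, including both critical cases.
- **Theorem 2** gives a lower bound for every consistent monotone count-based estimator, and a construction that matches it.

The upper bounds reduce a late change of the automaton to a constraint on a single random walk. The lower bounds steer the automaton into a state where that walk decides everything.

## III. Notations and a Brief Review of the DPA

There are $r\ge2$ actions. The step size is $\Delta=1/(rN)$ for an integer $N\ge2$. An Environment is a vector $\mathbf D=(d_1,\dots,d_r)\in(0,1)^r$ with distinct entries, and $m$ is its optimal action. A *box* is a product of nondegenerate closed intervals, all of whose points are Environments. We write $\mathbf e_j$ for the $j$th unit vector and $\sigma(x)=\sqrt{x(1-x)}$.

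An *estimator* assigns a real number $g(u,v)$ to $u$ rewards in $v\ge1$ trials. We always require two properties.

- *Consistency:* $\max_u|g(u,v)-u/v|\to0$ as $v\to\infty$.
- *Monotonicity:* $g(u,v)$ is nondecreasing in $u$, and $g(v,v)$ is positive and nondecreasing in $v$.

Action $i$ reads its responses from its own independent Bernoulli$(d_i)$ sequence. Let $S_i(n)$ be the number of rewards among the first $n$, and put $I_i(n)=g(S_i(n),n)$. The *count* of an action is the number of responses it has read.

Each action is first sampled $n_0\ge1$ times, and $\mathbf P(0)$ is uniform. A step draws an action from $\mathbf P$ and updates its estimate. After a penalty, $\mathbf P$ is unchanged. After a reward, an action $h$ with the largest estimate is *pursued*, with ties broken uniformly at random:
$$p_i\leftarrow\max\{p_i-\Delta,0\}\quad(i\ne h),\qquad p_h\leftarrow1-\sum_{i\ne h}p_i .$$
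The DPA is the case $g(u,v)=u/v$. The *settling time* is
$$T=\sup\{t:\mathbf P(t)\ne\mathbf P(t-1)\}.$$
Since $\mathbf P$ takes finitely many values, it converges exactly when $T<\infty$.

An estimator has *offset* $z$ if, uniformly for $u/v$ in compact subsets of $(0,1)$,
$$g(u,v)=\frac uv+\frac{z\,\sigma(u/v)}{\sqrt v}+O(1/v).\tag{1}$$
The ML estimate has offset $0$.

The $\alpha$-quantile $y$ of the posterior Beta$(u+1,v-u+1)$ is an estimator with offset $\Phi^{-1}(\alpha)$, where $\Phi$ is the normal distribution function. Monotonicity follows from stochastic ordering, and Chebyshev's inequality gives $y=u/v+O(v^{-1/2})$. The Berry–Esseen theorem, applied to $\alpha=\Pr(\mathrm{Bin}(v+1,y)\ge u+1)$, then gives (1).

## IV. Previous Finite-time Analysis of the DPA

The analysis in [1] has a learning period of length $t_0$ and a converging period of length $t_1$, which ends when $p_m$ reaches $0$ or $1$. Wald's identity is used to obtain
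$$E(t_1)=\frac{\Gamma_m(\mathbf P)-p_m(t_0)}{(q_0r-1)\Delta}.$$
Here $\Gamma_m(\mathbf P)$ is the final accuracy, and $q_0$ is the probability that action $m$ has the largest estimate at $t_0$. The sum $t_0+E(t_1)$ is presented as the mean time to converge.

This interpretation needs the boundary to be absorbing, and under the stated rule it is not. Suppose that $\mathbf P=\mathbf e_1$ and that action 2 has estimate $1/2$. If action 1 later has estimate $2/5$ just after a reward, then $\mathbf P$ moves again.

One can add a rule that halts the automaton at its first unit vector, at the price of forbidding later corrections. That halting time has an exponential tail, by Lemma 1 below. Our lower bounds concern the rule as printed in [1], without halting.

## V. The Proposed Analysis

Let $\psi(z)$ be the least eigenvalue of $f\mapsto-\frac12(f''-yf')$ on $(-z,\infty)$, with standard Gaussian weight and $f(-z)=0$. The positive eigenfunctions $y$ and $y^2-1$ give
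$$\psi(0)=\tfrac12,\qquad\psi(-1)=1.$$

**Theorem 1.** *Fix $r$, $N$, $n_0$, an estimator with offset $z$, and a box $U$.*

*(a) As $t\to\infty$, $\sup_{\mathbf D\in U}\Pr_{\mathbf D}(T>t)=t^{-\psi(z)+o(1)}$. Moreover, $\Pr_{\mathbf D}(T>t)=t^{-\psi(z)+o(1)}$ for each $\mathbf D$ in a dense set.*

*(b) As $t\to\infty$, $\int_U\Pr_{\mathbf D}(T>t)\,d\mathbf D=t^{-1/2-\psi(z)+o(1)}$.*

*(c) If $z<-1$, then $E_{\mathbf D}T$ is bounded on $U$. If $z\ge-1$, then $E_{\mathbf D}T=\infty$ on a dense set.*

*(d) $\int_UE_{\mathbf D}T\,d\mathbf D<\infty$ if and only if $z<0$.*

**Theorem 2.** *Fix $r$, $N$ and $n_0$. Let $\varphi>0$ be such that $\varphi(t)/t$ is nonincreasing, and consider*
$$\sum_{t\ge1}\frac{\sqrt{\varphi(t)}}{t^{3/2}}.\tag{2}$$

*(a) Suppose that (2) diverges. Then, for every estimator, the Environments in which $\Pr_{\mathbf D}(T>t)=O(e^{-c\varphi(t)})$ for some $c>0$ form a meagre set. In particular, every box contains an Environment with no such bound.*

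*(b) Suppose that (2) converges. Then there is an estimator, depending only on $\varphi$, such that every box $U$ has constants $c,C>0$ with $\sup_U\Pr_{\mathbf D}(T>t)\le Ce^{-c\varphi(t)}$ for all $t$.*

We use two published facts, in which $B$ is standard Brownian motion.

**Fact 1** ([12]–[14]). The function $\psi$ is positive, continuous and strictly decreasing. As $s\to\infty$,
$$\Pr\big(B_w>-z\sqrt w\text{ for all }w\in[1,s]\big)=s^{-\psi(z)+o(1)}.$$
The same holds given $B_1=y$, for any fixed $y>-z$.

**Fact 2** ([15]). For $p>2$, independent centered variables $X_i$ can be coupled with independent centered Gaussians of the same variances so that the largest difference of partial sums has $p$th moment at most $C_p\sum E|X_i|^p$.

Take $p$ large, and bound the oscillation of $B$ on unit intervals. It follows that for any $\varepsilon,A>0$, a Bernoulli$(d)$ walk $S$ has a coupling with
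$$\Pr\Big(\sup_{s\le t}\big|S(\lfloor s\rfloor)-\lfloor s\rfloor d-\sigma(d)B_s\big|>t^{\varepsilon/3}\Big)=O(t^{-A}),\tag{3}$$
uniformly in $d$.

Below, $c,C>0$ may change from line to line. They may depend on the automaton and on $U$, but not on $t$, $k$ or $\mathbf D\in U$.

### A. What a Late Change Requires

Let $H$ be the smallest gap $|d_i-d_j|$, $i\neq j$, over $U$. Fix $0<\eta\le H/4$ such that all coordinates in $U$ lie in $[2\eta,1-2\eta]$. Let $K$ be the total number of steps that start from a non-unit vector. If $K<\infty$ then $T<\infty$, because every change starts or ends at a non-unit vector.

**Lemma 1.** *There is $k_0$ such that, for integers $k_0\le k\le t$, the following hold together with probability at least $1-Cte^{-ck}$:*

1. *$|S_i(n)/n-d_i|\le\eta\sqrt{k/l}$ for all $i$, all $1\le l\le t$ and all $n\ge l$.*
2. *No action has $k$ consecutive penalties among its first $t$ responses.*
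3. *$K\le Ck$.*

*Proof.* By the maximal form of Hoeffding's inequality, item 1 fails with probability at most $2rte^{-2\eta^2k}$. Item 2 fails with probability at most $rt(1-2\eta)^k$.

For item 3 we use the following Chernoff bound. Suppose that the past determines which steps are *trials*, and that each trial succeeds with conditional probability at least $p$. Then the probability of at least $\lceil2w/p\rceil$ trials with at most $w$ successes in total is at most $e^{-w/4}$.

Call an action *mature* once its count is at least $k$. For large $k_0$, consistency and item 1 put the estimate of a mature action strictly within $H/2$ of its reward probability.

After an immature action is pursued, it is selected at the next step with probability at least $\Delta$. At most $rk$ such selections can occur. Hence, except with probability $e^{-rk/4}$, immature actions are pursued at most $\lceil2rk/\Delta\rceil$ times.

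Every other rewarded step pursues the mature action with the largest reward probability, and that action changes at most $r-1$ times. The sequence of pursued actions therefore consists of at most $Ck$ constant runs. Within a run, $\mathbf P$ reaches the corresponding unit vector after at most $1/\Delta$ rewards and stays there. So at most $Ck$ rewarded steps start from non-unit vectors.

Finally, apply the Chernoff bound with all steps from non-unit vectors as trials and rewards as successes. ∎

Call an estimator *regular* if one further response changes it by $O(1/v)$, uniformly for $u/v$ in compact subsets of $(0,1)$. By (1), every estimator with an offset is regular.

**Lemma 2.** *Let $g$ be regular and $k_0\le k\le ct$, with $c$ small enough. Suppose that the event of Lemma 1 holds and $T>t$. Then there are an action $j$, a count $b\ge t/(2r)$, and a value $x$ taken by the estimate of another action, such that*
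$$I_j(b)\le x\le I_j(n)+\frac{Ck}{n}\qquad\text{for }2k\le n\le\frac t{2r}.\tag{4}$$

*Proof.* Each step up to $T$ either starts from a non-unit vector, or belongs to a stay at some $\mathbf e_j$ that eventually ends. Since $K\le t/2$, some action $j$ has count at least $t/(2r)$ at the last departure from $\mathbf e_j$.

Number the finite stays at $\mathbf e_j$ by $l=1,\dots,L$. Let $a_l$ and $b_l$ be the counts of $j$ just after the entering step and the departing step. The other estimates are frozen during a stay. Let $y_l$ be their maximum. Action $j$ is pursued on entry and another action is pursued on departure, so
$$I_j(b_l)\le y_l\le I_j(a_l).$$

Between stays, $j$ can be selected only from non-unit vectors. With $b_0=n_0$, this gives $\sum_l(a_l-b_{l-1})\le K$. Regularity and item 1 give $|I_j(n+1)-I_j(n)|\le C/n$ for $n\ge k$. Thus, when $b_l\ge k$,
$$y_{l+1}\le I_j(a_{l+1})\le y_l+C(a_{l+1}-b_l)/b_l .$$
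Put $x=y_L$ and $b=b_L$. Summing gives $x\le y_l+Ck/b_l$ whenever $b_l\ge k$.

Fix $n$ as in (4), and let $l$ be least with $b_l\ge n$. It remains to show that $y_l\le I_j(n)+Ck/n$.

If $n\le a_l$, this follows from $a_l-n\le K$ and $I_j(a_l)\ge y_l$.

If $n>a_l$, item 2 supplies a count $n'\in[n-k,n-1]$ that either equals $a_l$ or is a rewarded step of the stay before departure. In both cases $I_j(n')\ge y_l$, and the increment bound finishes the proof. ∎

### B. The Upper Bounds in Theorem 1

Fix $\varepsilon\in(0,1/2)$ and $\delta>0$. For a Bernoulli$(d)$ walk, (3), Brownian scaling and Fact 1 give
$$\Pr\big(S(n)-nd\ge-(z+\delta)\sigma(d)\sqrt n\ \text{ for all }n\in[t^\varepsilon,t^{1-\varepsilon}]\big)\le t^{-(1-2\varepsilon)\psi(z+2\delta)+o(1)},\tag{5}$$
uniformly for $d\in[2\eta,1-2\eta]$. Indeed, when the coupling succeeds and $t$ is large, this event forces $B_s>-(z+2\delta)\sqrt s$ on $[2t^\varepsilon,t^{1-\varepsilon}]$.

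Take $k=\lceil\ln^2t\rceil$. The event of Lemma 1 then fails with probability smaller than every power of $1/t$. Suppose that it holds and that $T>t$.

By (1) and item 1, $|I_j(n)-d_j|\le C\sqrt{k/t}$ for all $n\ge\lfloor t/(2r)\rfloor$. So (4) gives
$$|x-d_j|\le C\sqrt{k/t}.\tag{6}$$
For $2k\le n\le t/(2r)$, (1) and item 1 also give
$$I_j(n)=\frac{S_j(n)}n+\frac{z\sigma(d_j)}{\sqrt n}+O\Big(\frac{\sqrt k}n\Big).$$
Combining this with (4) and (6), we obtain
$$S_j(n)-nd_j\ge-z\sigma(d_j)\sqrt n-C\big(k+n\sqrt{k/t}\big).$$
The last term is $o(\sqrt n)$ uniformly on $[t^\varepsilon,t^{1-\varepsilon}]$. Hence the event in (5) occurs for one of the $r$ actions. Letting $\varepsilon,\delta\to0$ yields
$$\sup_U\Pr_{\mathbf D}(T>t)\le t^{-\psi(z)+o(1)}.\tag{7}$$

For large $t$, (6) puts $x$ more than $H/2$ away from every $d_i$ with $i\ne j$. So $x$ is the estimate of an immature action, and it is one of at most $k^2$ numbers $g(u,v)$ with $v<k$. Thus (6) is possible only when $\mathbf D$ lies in a deterministic set $U_t\subset U$ of volume at most
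$$Ck^2\sqrt{k/t}=t^{-1/2+o(1)}.$$
Outside $U_t$ we have $\Pr_{\mathbf D}(T>t)\le Cte^{-ck}$. Together with (7), this proves the upper bound in (b).

### C. Steering the Automaton

**Lemma 3.** *Fix any estimator, an action $j$ and a nonempty open interval $J\subset(0,1)$. There is $x\in J$ such that, for every sufficiently large $n_1$, some finite history ends in the following state:*

- *$\mathbf P=\mathbf e_j$;*
- *action $j$ has received exactly $n_1$ responses, all rewards;*
- *the largest of the other estimates is $x$.*

*For fixed $n_1$, the probability of this history is bounded below on every box.*

*Proof.* Choose $i\ne j$, $x_0\in J$ and a large integer $M$. During initialization, let $i$ and $j$ receive only rewards and the other actions only penalties. Then proceed as follows.

1. Select and penalize each other action until its estimate is below $\min\{g(1,1),x_0/2\}$. Consistency makes this possible, and $\mathbf P$ does not move.
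2. Select and reward $i$ and $j$ alternately until both have count $M$, each time pursuing the action just rewarded. That action has a largest estimate, by monotonicity. Both $p_i$ and $p_j$ are at least $1/r$ after each pair of steps, and at least $1/r-\Delta>0$ in between.
3. Select and penalize $i$ until its count is $\lceil M/x_0\rceil$. Call its estimate $x$. For large $M$, consistency gives $x\in J$ and $x_0/2<x<g(M,M)$.
4. Select and reward $j$ until its count is $n_1\ge M+rN$. It is pursued each time, so $\mathbf P$ reaches $\mathbf e_j$.

Each prescribed selection has probability at least $\Delta$, and each tie-break at least $1/r$. On a box, the probability of each prescribed response is bounded below. ∎

### D. The Lower Bounds in Theorem 1

Apply Lemma 3 with $J$ the interior of the $j$th side of $U$. From now on, constants may depend on $x$ and $n_1$. Write $\Pr_d$ for the law of $S=S_j$ when $d_j=d$, given $S(n_1)=n_1$. Put
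$$\sigma=\sigma(x),\qquad W_n=S(n)-nx,\qquad R_n=W_n+z\sigma\sqrt n .$$

**Reduction to a passage time.** When $S(n)/n$ lies in a fixed small neighborhood of $x$, (1) gives
$$n(I_j(n)-x)=R_n+O(1+|R_n|/\sqrt n).$$
Outside that neighborhood, and for large $n$, both $I_j(n)-x$ and $R_n$ have the sign of $W_n$. So there is a constant $C_0$, independent of $n_1$, such that for large $n$,
$$R_n>C_0\Rightarrow I_j(n)>x,\qquad R_n<-C_0\Rightarrow I_j(n)<x.$$

Take $n_1$ so large that this holds for all $n\ge n_1$ and that $R_{n_1}>C_0$. We may also assume that, from $n_1$ on, each penalty lowers $R$ by at least $x/2$ and each response changes it by at most $2$. Define
$$\tau=\inf\{n>n_1:R_n\le C_0\}.$$

The automaton stays at $\mathbf e_j$ at all counts from $n_1$ to $\tau-1$. Suppose that $\tau$ is followed by $\lceil(4C_0+6)/x\rceil$ penalties and then a reward. Then $R<-C_0$ at that reward, so the automaton has left by then. Count $n$ is reached no earlier than step $n-n_0$. Consequently
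$$\Pr_{\mathbf D}(T>t)\ge c\,\Pr_{d_j}(t+n_0<\tau<\infty)\qquad(\mathbf D\in U).\tag{8}$$

**The exponent.** We claim that
$$\Pr_x(\tau>t)=t^{-\psi(z)+o(1)}.\tag{9}$$
The upper bound follows from (5), since conditioning on the first $n_1$ responses costs a constant factor. In particular, $\tau<\infty$ almost surely under $\Pr_x$.

For the lower bound, put $A=2|z|+4$. For large $n_1$ we have $W_{n_1}\ge A\sigma\sqrt{n_1}$ and $2\sigma\sqrt{n_1}>C_0$.

Suppose that $W_\nu\ge A\sigma\sqrt\nu$ for some $\nu\ge n_1$. By Donsker's theorem, with probability at least a constant $c_1>0$, the next $\nu$ increments have all partial sums at least $-\sigma\sqrt\nu$ and total at least $A\sigma\sqrt\nu$. In that case $R_n\ge2\sigma\sqrt n>C_0$ on $[\nu,2\nu]$, and $W_{2\nu}\ge A\sigma\sqrt{2\nu}$.

Iterate up to the first $\nu=2^ln_1\ge t^\varepsilon$. All these blocks succeed with probability at least $ct^{-C_1\varepsilon}$, where $C_1=\log_2(1/c_1)$.

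Now couple the later increments, by (3), to a Brownian motion started from $B_\nu=A\sqrt\nu$. Fix $\delta\in(0,1)$. If the coupling succeeds and $B_s>-(z-\delta)\sqrt s$ on $[\nu,t]$, then for large $t$,
$$R_n\ge\delta\sigma\sqrt n-t^{\varepsilon/3}>C_0\qquad(\nu\le n\le t).$$
By Fact 1, this has probability at least $t^{-\psi(z-\delta)-o(1)}$. Letting $\varepsilon,\delta\to0$ proves (9).

By (7)–(9), every $\mathbf D\in U$ with $d_j=x$ has tail $t^{-\psi(z)+o(1)}$. The box was arbitrary, so (a) follows.

**Averaging over Environments.** On $\{\tau=n\}$, the likelihood ratio of $\Pr_d$ to $\Pr_x$ up to count $n$ is
$$\exp\Big((W_n-W_{n_1})\ln\frac{d(1-x)}{x(1-d)}-(n-n_1)\,\mathrm{kl}(x,d)\Big),$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. On this event $|W_n|\le C\sqrt n$. For large $n$, the ratio is therefore at least $c$ whenever $|d-x|\le n^{-1/2}$. Integrating (8) gives, for large $t$,
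$$\int_U\Pr_{\mathbf D}(T>t)\,d\mathbf D\ge c\,E_x\big[\tau^{-1/2};\ \tau>t+n_0\big].\tag{10}$$
By (9) and $\psi(z)>0$, the event $\{t+n_0<\tau\le t^{1+\varepsilon}\}$ has probability $t^{-\psi(z)+o(1)}$. Restricting (10) to this event and letting $\varepsilon\to0$ completes (b).

**The critical cases.** Since $\psi$ is strictly decreasing, (a) proves (c) for $z\ne-1$, and (b) proves (d) for $z\ne0$.

Let $z=-1$ and $Y_n=W_n-C_0$. Then $Y_{n_1}>\sigma\sqrt{n_1}$, while $0\le Y_\tau\le\sigma\sqrt\tau$ for large $n_1$. If $E_x\tau$ were finite, Wald's first and second identities would give
$$\sigma^2E_x\tau\ \ge\ E_xY_\tau^2=Y_{n_1}^2+\sigma^2(E_x\tau-n_1)\ >\ \sigma^2E_x\tau .$$
So $E_x\tau=\infty$, and (8) completes (c).

Let $z=0$. A centered walk with finite variance stays at or above its starting point for $t$ steps with probability at least $ct^{-1/2}$ [16, Ch. XII]. Hence $E_x\sqrt\tau=\infty$. Summing (10) over $t$ completes (d). ∎

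### E. A Lower Bound for Every Estimator

We now prove Theorem 2(a). The idea is that consistency forces the switching boundary to converge. Its upper envelope then has only a finite total descent to divide among all dyadic time scales.

Take $j$, $x$, $S$ and $\Pr_d$ as in Section V-D, now for an arbitrary estimator. For large $n$, define
$$\beta_n=\frac1n\max\{u:g(u,n)\le x\},\qquad\beta_n^*=\sup_{l\ge n}\beta_l .$$
Both sequences tend to $x$. By monotonicity, $I_j(n)\le x$ if and only if $S(n)\le n\beta_n$.

Set $\rho_n=1$ for $n\le n_1$, and $\rho_n=\beta_n^*+n^{-1/3}$ for $n>n_1$. For large $n_1$, this is a nonincreasing sequence in $[x,1]$. Put
$$\omega_t=\Big(\frac1t\sum_{n\le t}(\rho_n-\rho_{2t})^2\Big)^{1/2}.$$
Then $\omega_t\to0$. For $t>n_1$ we also have $\omega_t\ge\rho_t-\rho_{2t}\ge t^{-1/3}/5$.

**Step 1: $\sum_L\omega_{2^L}<\infty$.** Let $\xi_l=\rho_{2^l}-\rho_{2^{l+1}}\ge 0$, so that $\sum_l\xi_l\le1$. For $n\le2^L$,
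$$\rho_n-\rho_{2^{L+1}}\le\sum_{l=0}^L\xi_l\,\mathbf 1\{n<2^{l+1}\}.$$
Minkowski's inequality gives $\omega_{2^L}\le\sum_{l\le L}\xi_l\,2^{(l+1-L)/2}$, which is summable in $L$.

**Step 2: staying until count $t$.** Fix a large $t$ and write $\omega=\omega_t$. Choose $\mathbf D\in U$ with
$$d_j=d:=\beta_{2t}^*-17\omega .$$
This is possible because $d\to x$.

Let $\mu_n=\sum_{l\le n}\rho_l$. Let $F$ be the event that $|S(n)-\mu_n|<n^{2/3}$ for all $n_1<n\le t$. Since $\mu_n\ge n\rho_n\ge n\beta_n+n^{2/3}$, the automaton stays at $\mathbf e_j$ through count $t$ on $F$. On $F$, the Cauchy–Schwarz inequality also gives
$$S(t)/t\le\rho_{2t}+\omega+t^{-1/3}\le\beta^*_{2t}+11\omega.\tag{11}$$

Let $Q$ make the responses with $n_1<n\le t$ independent Bernoulli$(\rho_n)$. For large $n_1$, Hoeffding's inequality gives
$$Q(F)\ge1-\sum_{n>n_1}2e^{-2n^{1/3}}\ge\tfrac12 .$$
The relative entropy of $Q$ with respect to the law of these responses under $\Pr_d$ is at most
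$$\sum_{n\le t}\frac{(\rho_n-d)^2}{d(1-d)}\le Ct\omega^2.$$
By data processing, it is at least $Q(F)\ln(1/\Pr_d(F))-\ln2$. Hence $\Pr_d(F)\ge\frac14e^{-Ct\omega^2}$.

**Step 3: leaving afterwards.** Choose $t'\ge2t$ with $\beta_{t'}\ge\beta_{2t}^*-\omega$. Condition on an outcome of the first $t$ responses that lies in $F$. Condition also on response $t'$ being a reward, which has probability $d$.

By (11) and $t/t'\le1/2$, the conditional mean of $S(t')/t'$ is at most $\beta_{2t}^*-3\omega+1/t'$. Since $t'\omega^2\to\infty$, Hoeffding's inequality shows that $S(t')\le t'\beta_{t'}$ with conditional probability at least $1/2$.

In that case $I_j(t')\le x$. If the automaton has not already left $\mathbf e_j$, it leaves at this reward with probability at least $1/2$. Therefore
$$\sup_U\Pr_{\mathbf D}(T>t-n_0)\ge c\,e^{-Ct\omega_t^2}.\tag{12}$$

**Step 4: conclusion.** Suppose that a bound $Ce^{-c\varphi(t)}$ holds uniformly on $U$. By (12) and $t\omega_t^2\to\infty$, for large $t$,
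$$\frac{\varphi(t)}t\le\frac{\varphi(t-n_0)}{t-n_0}\le C\omega_t^2 .$$
Step 1 and Cauchy condensation then show that (2) converges. So when (2) diverges, none of the sets
$$\mathcal A_M=\{\mathbf D:\Pr_{\mathbf D}(T>t)\le Me^{-\varphi(t)/M}\text{ for all }t\},\qquad M=1,2,\dots,$$
contains a box.

The probability of a change during the steps in $(t,s]$ is a polynomial in $\mathbf D$. Its supremum over $s$ is $\Pr_{\mathbf D}(T>t)$, which is therefore lower semicontinuous. Each $\mathcal A_M$ is thus closed in the set of Environments and nowhere dense, so their union is meagre. By Baire's theorem it contains no box. ∎

### F. A Matching Estimator

We prove Theorem 2(b). Replacing $\varphi(t)$ by $\max\{\varphi(t),\sqrt t\}$ preserves the hypotheses, so assume that $\varphi(t)\ge\sqrt t$.

Put $\epsilon_t=\sqrt{\varphi(t)/t}$. This sequence is nonincreasing and $\sum\epsilon_t/t<\infty$, so $\epsilon_t\to0$. Define
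$$g(u,v)=\frac uv-\gamma(v),\qquad\gamma(v)=\kappa\sum_{n>v}\frac{\epsilon_n}n,\tag{13}$$
where $\kappa$ is chosen to make $\gamma(1)=1/2$. This estimator is consistent, monotone and regular.

Take $k=\lceil a\varphi(t)\rceil$ for a small constant $a\in(0,1)$, and let $t$ be large. Suppose that the event of Lemma 1 holds and $T>t$. With $n=\lfloor t/(4r)\rfloor$, Lemma 2 gives an action $j$ and a count $b\ge2n$ such that
$$I_j(b)-I_j(n)\le Ck/n\le Ca\,\epsilon_t^2 .$$
On the other hand, item 1 of Lemma 1 gives
$$I_j(b)-I_j(n)\ge\gamma(n)-\gamma(2n)-2\eta\sqrt{k/n}\ge\big(\kappa/2-C\sqrt a\big)\epsilon_t .$$
The constants do not depend on $a$, so these inequalities contradict each other for small $a$. Hence, for large $t$ and uniformly on $U$,
$$\Pr_{\mathbf D}(T>t)\le Cte^{-ca\varphi(t)}.$$
The factor $t$ is absorbed because $\varphi(t)\ge\sqrt t$. Enlarging $C$ covers small $t$. ∎

## VI. Numerical Values of the Bounds

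Table I evaluates Theorem 1. No simulation is involved.

The eigenfunction $y^3-3y$ gives $\psi(-\sqrt3)=3/2$. For $z\ge0$, the Rayleigh quotient of $f(y)=y+z$ gives
$$\psi(z)\le\frac{\Phi(z)}{2[(1+z^2)\Phi(z)+z\Phi'(z)]}\le\frac1{2(1+z^2)}.$$

TABLE I: Behavior of the settling time on any box, for every $r\ge2$ and $N\ge2$. Quantile levels in the last two rows are rounded.

| Estimate | $z$ | Worst-case exponent $\psi(z)$ | Mean finite everywhere | Averaged mean finite |
|---|---|---|---|---|
| 95% posterior quantile | $\approx1.645$ | $<1/7$ | no | no |
| ML (the DPA) | $0$ | $1/2$ | no | no |
| 15.87% posterior quantile | $-1$ | $1$ | no | yes |
| 4.16% posterior quantile | $-\sqrt3$ | $3/2$ | yes | yes |

## VII. Discussion of the Bounds

**Why pessimism helps.** An optimistic estimate loses its bonus as its action is sampled, which pushes it towards the frozen estimates of its rivals. A pessimistic estimate moves away from them.

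**Accuracy.** Every estimator considered here gives an ε-optimal automaton. During the first $\lfloor N/2\rfloor$ steps all action probabilities are at least $1/(2r)$. So for fixed $k$, every action reaches count $k$ with probability tending to one as $N\to\infty$. For large $k$, with high probability all estimates at counts beyond $k$ are correctly ordered, and then $\mathbf P\to\mathbf e_m$. We do not compare the accuracies of different estimators at a fixed $N$.

**The exceptional Environments.** For an estimator with an offset, apply the Borel–Cantelli lemma to the sets $U_{2^l}$ of Section V-B. It shows that $T$ has finite moments of all orders in almost every Environment. Discarding the remaining null set does not rescue a uniform bound for the DPA. By Theorem 1(d), no locally integrable function of $\mathbf D$ bounds its mean settling time almost everywhere.

**The step size.** Our results keep $N$ fixed, and the constants in the lower bounds can be very small. They are therefore compatible with fast convergence in most simulated runs, and with high-probability bounds in which $N$ grows with the required confidence.

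## VIII. Conclusions

In the model of Section III, the mean-time estimate of [1] cannot be extended from the first boundary visit to the time at which the DPA settles, whatever the resolution $N\ge2$. Among estimators with an offset, a finite mean in every Environment holds exactly when the pessimism exceeds one standard error. Among all consistent monotone count-based estimators, the series (2) decides which tails are attainable in every Environment. The estimator (13) attains $\exp(-ct/\ln^at)$ for any given $a>2$, and no estimator attains $a=2$.
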